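# Input-Output Equivalence of Unitary RNNs and Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary recurrent neural networks (URNNs) were designed to capture long-term dependencies. They are known to reproduce every contractive ReLU RNN, but contractive systems have no long-term memory. This work determines exactly which finite-state computations a URNN can perform on sequences of unbounded length. With ReLU activations and a feedforward readout, a finite automaton has an equivalent URNN if and only if it contains no modular counter. For languages, this gives precisely the regular languages in $\mathsf{AC}^0$. Unit norm is a sharp threshold: smaller norms give only finite-window automata, and every larger norm gives all automata. We also characterize, up to a delay, the automata obtainable with a linear readout. With sigmoid activations only finite-window automata remain, whereas with the absolute value every automaton has an equivalent URNN. Finally, stacks of URNNs with monotone non-expansive activations and bounded states perform at chance on parity, whatever their depth.

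## 1 Introduction

Recurrent neural networks (RNNs) can simulate every finite automaton [14], but their gradients tend to vanish or explode over long sequences [6]. Unitary RNNs [3] address this difficulty with a norm-preserving transition matrix. The aim is to keep the long-term memory of an RNN while removing its instability.

Emami, Sahraee-Ardakan, Rangan and Fletcher [8] asked what this constraint costs in expressiveness. They proved that every contractive ReLU RNN has an equivalent URNN with twice as many states, and that the analogous statement fails for sigmoids. However, a contractive RNN forgets its inputs exponentially fast. Their result therefore leaves open the question that motivates URNNs: *which long-term dependencies can they represent?*

We answer this question for finite-state systems. There are four main results:

1. An automaton has an equivalent ReLU URNN, with a feedforward readout, if and only if it has no modular counter. One recurrent layer suffices. The converse allows any width, arbitrary real weights and unbounded hidden states.

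2. With the linear readout of [8] and a fixed output delay, exactly one more condition is needed: the effect of an earlier state on the output must settle into a periodic pattern.

3. The answer depends on the activation. With the absolute value, every automaton has an equivalent URNN, and all state-to-state Jacobians are unitary.

4. Depth does not remove the obstruction when states are bounded. On random inputs, a stack of URNNs with monotone non-expansive activations predicts parity, or any other running group product, at chance level in the long run.

The following table summarizes the results for feedforward readouts.

| Activation | Transition matrix | Automata with an equivalent RNN |
|---|---|---|
| ReLU | contractive | definite (finite window) |
| ReLU | unitary | no modular counter ($\mathsf{AC}^0$) |
| ReLU | $(1+\epsilon)\times$ unitary | all |
| sigmoid, tanh | unitary | definite |
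| absolute value | unitary | all |

These results concern representation. Our networks can be very large, and we make no claim that training finds them.

### Prior work

The link between contractive RNNs and definite automata is due to Hammer and Tiňo [11]. The first and fourth rows of the table use their idea and are included for comparison.

Recent work on state tracking mostly treats linear recurrences. At finite precision, state space models with non-negative gates recognize exactly the star-free languages [18]. The failure on parity extends to non-diagonal models [10] and to mixtures with time-invariant layers [12]. A recent preprint [19] excludes parity at a fixed margin for strictly stable gradient-update layers. A URNN combines a nonlinear recurrence with undamped rotations, and our converses make no precision assumption.

Existing constructions of star-free languages [13, 16, 18] use cascades in which each component keeps reading the ones below it. Such repeated reading is not available inside a single non-expansive layer. We instead adapt an induction of Wilke [20] so that every read erases what it reads.

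For feedforward networks, Anil, Lucas and Grosse [2] showed that monotone activations conflict with exact preservation of gradient norms. They advocated sorting activations, as did [7]. Nevertheless, ReLU networks with weights of norm at most one approximate every 1-Lipschitz map [9, 15]. Our results show that this universality does not survive recurrence, although every automaton acts by 1-Lipschitz maps on one-hot vectors.

## 2 RNNs, Automata and Input-Output Equivalence

**RNNs.** The inputs $x^{(k)}$ are one-hot codes of letters from a finite alphabet $\Sigma$. We consider

$$h^{(k)}=\phi(Wh^{(k-1)}+Fx^{(k)}+b),\qquad y^{(k)}=g(h^{(k)}), \tag{1}$$

where $h^{(0)}\in\mathbb R^n$ is a parameter. Unless stated otherwise, the readout $g$ is a finite feedforward ReLU network. It is *linear* if $g(h)=Ch$. For a word $w$, we write $\Phi_w$ for the induced map on states, and $h(w)=\Phi_w(h^{(0)})$.

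Norms are Euclidean or spectral. The RNN is *contractive* if $\|W\|<1$ and *non-expansive* if $\|W\|\le1$. It is a *URNN* if $W$ is unitary, which here means real orthogonal.

**Automata.** An automaton has a finite state set $Q$, an initial state $q_{\rm in}$, transitions $\delta_w:q\mapsto qw$, and outputs $o:Q\to\mathbb R^p$. It computes $f(w)=o(q_{\rm in}w)$. We take it to be minimal, so every state is reachable and any two states give different outputs after some word. It is *definite* if, for some $K$, the value of $f$ on words of length at least $K$ depends only on their last $K$ letters.

**Equivalence.** An RNN and an automaton are *equivalent* if $g(h(w))=f(w)$ for all words $w$. They are equivalent *with delay $D$* if $g(h(wz))=f(w)$ whenever $|z|=D$.

An RNN recognizes a language *with a margin* if, for some $\gamma>0$, its output is at least $\gamma$ on the language and at most $-\gamma$ off it. Clipping the readout then gives the exact indicator function. Our converses therefore also exclude sufficiently accurate uniform approximation.

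**Modular counters.** A *modular counter* consists of $r\ge2$ distinct states $q_0,\dots,q_{r-1}$ and two words $u,v$ *of equal length* such that

$$q_iu=q_i,\qquad q_iv=q_{i+1\bmod r}.$$

Parity has one, with $u=0$ and $v=1$. Flip-flops, brackets of bounded depth, and the length of the input modulo $r$ have none.

The sets $\{\delta_w:|w|=t\}$, $t\ge1$, are the powers of one element in a finite semigroup of sets. Hence one of them,

$$S=\{\delta_w:|w|=d\}, \tag{2}$$

satisfies $SS=S$. It contains $\delta_w$ whenever $|w|$ is a positive multiple of $d$.

There is a modular counter if and only if some $s\in S$ has a cycle of length $r\ge2$. Given such an $s$, take words of length $d$ for $s^r$ and $s$. Given a counter, take the map of $vu^{d-1}$.

The absence of such cycles is called *quasi-aperiodicity*. Barrington, Compton, Straubing and Thérien [4] proved that a regular language is quasi-aperiodic if and only if it lies in $\mathsf{AC}^0$, the class decided by constant-depth, polynomial-size circuits with unbounded fan-in.

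**Dissipation.** Suppose $\phi$ is nondecreasing and 1-Lipschitz. Let $\Delta_k$ be the difference of two trajectories of a non-expansive RNN under the same input, and put $e_k=\Delta_k-W\Delta_{k-1}$. Each coordinate of $\Delta_k$ is the corresponding coordinate of $W\Delta_{k-1}$ times a number in $[0,1]$. Therefore

$$\|\Delta_k\|^2+\|e_k\|^2\le\|\Delta_{k-1}\|^2,\qquad\text{and so}\qquad\sum_{k\ge1}\|e_k\|^2\le\|\Delta_0\|^2. \tag{3}$$

This is the standard inequality for firmly non-expansive maps [5]. A stored difference can persist forever, but every nonlinear use of it draws on a finite budget.

## 3 Equivalence Results for ReLU Activations

We begin with achievability.

**Theorem 3.1.** *Every automaton without a modular counter is equivalent to a ReLU URNN with finitely many reachable states.*

*Proof.* See Appendix A.3.

The converse shows that nothing more is possible.

**Theorem 3.2.** *An automaton with a modular counter is not equivalent to any non-expansive ReLU RNN, even one with unbounded states.*

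*Proof.* See Appendix B.1.

Thus a ReLU URNN can count the ones in its input, but no finite ReLU readout can obtain their parity from its state.

**Corollary 3.3.** *The languages recognized with a margin by ReLU URNNs with bounded states are exactly the regular languages in $\mathsf{AC}^0$.*

*Proof.* By the two theorems and [4], it remains to show that such a language is regular. We follow Rabin [17]. The readout is Lipschitz and each $\Phi_w$ is non-expansive, so there is $\eta>0$ such that reachable states within distance $\eta$ accept the same continuations. Finitely many sets of diameter $\eta$ cover the reachable states. The Myhill–Nerode theorem applies. ∎

This class occurs only at unit norm.

**Theorem 3.4.** *An automaton is equivalent to a contractive ReLU RNN if and only if it is definite. For every $\epsilon>0$, every automaton is equivalent to a ReLU RNN with $W=(1+\epsilon)U$, where $U$ is unitary.*

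*Proof.* See Appendix A.4.

We next turn to linear readouts. For states $q,q'$ and an infinite input $w_1w_2\cdots$, put

$$d_k=o(qw_1\cdots w_k)-o(q'w_1\cdots w_k). \tag{4}$$

The automaton *settles* if there are integers $m,B\ge1$ such that, for all $q,q'$ and all inputs, $d_{k+m}=d_k$ for all but at most $B$ indices $k\ge0$.

**Theorem 3.5.** *An automaton is equivalent, with some delay, to a ReLU URNN with a linear readout if and only if it settles and has no modular counter.*

*Proof.* See Appendices A.5 and B.2.

For example, consider reporting whether the current bit equals the first bit. This task has no modular counter. However, $d_k=\pm1$ follows the input, so it does not settle. No ReLU URNN with a linear readout performs it, whatever the width or delay.

Settling is automatic when only one answer is requested. Add an end marker to the alphabet, output zero until it appears, and then hold the answer. The resulting automaton settles with $m=B=1$ and has no new modular counter. The construction in Appendix A.5 does not use minimality, so it applies to this automaton. Hence a linear readout recognizes every regular language in $\mathsf{AC}^0$ a fixed number of steps after an end marker.

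## 4 Equivalence Results for Sigmoid and Absolute Value Activations

With saturating activations, unitary matrices realize no more automata than contractive ones.

**Theorem 4.1.** *Let $\phi$ be the sigmoid or tanh. An automaton has an equivalent URNN if and only if it is definite.*

*Proof.* See Appendix B.3.

A non-monotone activation can remove the restriction entirely.

**Theorem 4.2.** *Let $\phi(z)=|z|$. Every automaton is equivalent to a URNN with finitely many reachable states.*

*Proof.* See Appendix A.6.

On each linear piece, the one-step Jacobian of this network is $W$ multiplied by a diagonal sign matrix. Products of these Jacobians are unitary over any number of steps. Full finite-state power is therefore compatible with gradients that neither vanish nor explode.

## 5 Deep Networks on Random Inputs

A deep network need not be non-expansive as a whole, since the connections between layers are unconstrained. It requires a separate converse.

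A *dissipative stack* has a state $h=(h_1,\dots,h_J)$, a continuous transition $\Phi_a$ for each letter, and fixed matrices $W_1,\dots,W_J$. Layer $j$ of $\Phi_a(h)$ depends only on $h_1,\dots,h_j$. If two states agree below layer $j$, their differences $\Delta$ and $\Delta'$ in layer $j$, before and after a transition, must satisfy

$$\|\Delta'\|\le\|\Delta\|,\quad\text{with equality only if }\Delta'=W_j\Delta. \tag{5}$$

By (3), this includes stacks of non-expansive RNNs with nondecreasing 1-Lipschitz activations. The layers may be joined by arbitrary continuous maps and skip connections. The modReLU of [3] with non-positive biases is a proximal map, so it also satisfies (3) and is included.

**Theorem 5.1.** *Consider a dissipative stack with bounded reachable states. Assign to each letter an element of a finite group $G$, and let $c_k$ be the product for the first $k$ letters. Suppose the letters are i.i.d. and the law of $c_k$ tends to the uniform law on $G$. Then, for every continuous map $P$ from states to probability vectors on $G$,*

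$$\lim_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,P_{c_k}(h^{(k)})=\frac1{|G|}.$$

*Moreover, no dissipative stack with bounded reachable states and a continuous readout is equivalent to an automaton with a modular counter.*

*Proof.* See Appendix B.4.

The proof shows that, in a stationary regime, the hidden state is a function of the inputs and the remote past. The running product is independent of both. Boundedness cannot simply be dropped, since an integrator with readout $\cos^2(\pi h/2)$ computes parity.

## 6 Conclusion

For finite-state tasks, the cost of the unitary constraint in a ReLU RNN is exactly modular counting. Additional width does not recover it, and neither does additional depth with bounded states. An arbitrarily small expansion does, as does replacing the ReLU with the absolute value. We leave open the minimal network sizes, linear readouts without delay, and deep ReLU stacks with unbounded states.

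## A Achievability Proofs

### A.1 From feedforward networks to URNNs

Let $\phi$ be the ReLU or the absolute value. Both are positively homogeneous and fix non-negative numbers. Both can interpolate any function on a finite set with one hidden layer: choose a linear functional that is injective on the set, and interpolate piecewise linearly. In particular, a readout exists whenever the reachable set is finite and $h(w)$ determines $f(w)$.

For $\rho\ge1$, a *$\rho$-network* is a finite composition of coordinatewise applications of $\phi$ and affine maps whose linear parts have norm at most $\rho$.

On a bounded set, the projection onto a half-space $\{a^{\mathsf T}z\le\theta\}$, with $\|a\|=1$, is the ReLU 1-network

$$z\mapsto U^{\mathsf T}\big(\phi(Uz+b)-b\big).$$

Here $U$ is unitary with first row $-a^{\mathsf T}$, $b_1=\theta$, and the other biases are large. With the absolute value, the same formula gives the *fold* onto the half-space, which reflects the points outside it.

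**Lemma A.1.** *Let $Z$ be a finite set of non-negative vectors, let $z_0\in Z$, and let $\Gamma$ be a finite alphabet with codes $\tau_\gamma=\alpha e_\gamma$, where $\alpha>0$. Suppose a $\rho$-network $\Psi$ defines maps $\Psi_\gamma=\Psi(\cdot,\tau_\gamma):Z\to Z$, and $\Psi_\iota$ is the identity for some $\iota\in\Gamma$. Then the following holds for all sufficiently large $L$.*

*Let $\lambda$ be any map from words of length at most $L$ to $\Gamma$ that sends the empty word to $\iota$. There is an RNN with $W/\rho$ unitary and finitely many reachable states such that $h(w)$ determines the last $L+2$ letters of $w$ (all of $w$ if it is shorter), and a fixed block of $h(w)$ equals*

$$\Psi_{\lambda(u_j)}\circ\dots\circ\Psi_{\lambda(u_0)}(z_0).$$

*Here $u_0u_1\cdots u_j$ is $w$ with those last letters removed, $|u_0|<L$, and $|u_1|=\dots=|u_j|=L$.*

*Proof.* On a finite set, an affine map equals $\phi(Az+b+\beta)-\beta$ for a large vector $\beta$. Absorb each offset into the next bias. Since $Z$ is non-negative, the last offset can be removed inside one more layer. Thus, on the relevant inputs, $\Psi=\Lambda_L\circ\dots\circ\Lambda_1$, where $\Lambda_i(z)=\phi(A_iz+b_i)$ and $\|A_i\|\le\rho$. Identity layers allow every sufficiently large $L$.

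*Input stage.* Use a shift register of $L+2$ groups, initially zero, followed by a hidden group and a group $t$. By interpolation, arrange that $t^{(k)}=\tau_{\lambda(u)}$, where $u$ is the window of $L$ letters ending at time $k-2$, truncated at the start of the input.

All connections in this stage go forward in the listed order. Multiply the values in the groups by $\dots,R^2,R,1$, adjusting $F$ and the biases accordingly. This leaves $t$ unchanged and divides every recurrent weight of the stage by at least $R$. For large $R$, their matrix has norm at most one.

*Ring.* We execute one layer per time step, as in [1]. Add groups

$$r_1^{(k)}=\Lambda_1(r_L^{(k-1)},t^{(k-1)}),\qquad r_i^{(k)}=\Lambda_i(r_{i-1}^{(k-1)})\quad(1<i\le L).$$

Then $r_L^{(k)}=\Psi(r_L^{(k-L)},t^{(k-L)})$. Under zero input the network has a fixed point with $t=\tau_\iota$ and $r_L=z_0$, and we start it there. Unrolling gives the stated formula for $r_L$, and the reachable set is finite.

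The input stage and the $L$ ring groups read pairwise disjoint sets of coordinates. Hence $\|W\|\le\rho$.

*Unitary completion.* As in [8], complete $V=W/\rho$ to a $2n\times2n$ unitary matrix $\begin{pmatrix}V&V_2\\V_3&V_4\end{pmatrix}$. Add groups $a_0,\dots,a_J\in\mathbb R^n$ and use the simultaneous updates

$$h\leftarrow\phi(\rho Vh+\rho V_2a_J+Fx+b),\quad a_0\leftarrow\phi(\rho V_3h+\rho V_4a_J),\quad a_i\leftarrow\phi(\rho a_{i-1}-c_i\mathbf 1).$$

The new transition matrix is $\rho$ times a unitary matrix.

Let $Y$ be the finite set consisting of $0$ and all coordinates of $\phi(\rho V_3h)$, for $h$ reachable in the original network. Choose $J\ge1$ and the $c_i$ so that the maps $s\mapsto\phi(\rho s-c_i)$, applied in order, send $Y$ to zero. For the ReLU, one large $c_1$ suffices. For the absolute value, repeatedly fold at the midpoint of two remaining values, and then shift the last value to zero.

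Initialize $a_0$ at zero and the other $a_i$ at its successive images. By induction on time, $a_J$ is always zero and $h$ follows its original trajectory. ∎

### A.2 Machines that erase what they read

An *exchange machine* has a finite ordered list of bits with a specified initial content. Each input letter triggers one pass from left to right, in which every bit is either skipped or overwritten. The machine learns the old value of a bit only by overwriting it. Its choice of whether and what to write may depend on the letter and on the old values already learned in this pass.

Formally, each letter has a finite binary decision tree. An internal node $(i,c)$ writes $c$ into bit $i$ and branches on the old value. The index $i$ strictly increases along each branch.

**Lemma A.2.**

*(i) Let $\Gamma$ be a set of maps on a finite set $Q$, no composition of which has a cycle of length at least two. There is an exchange machine over $\Gamma$ whose content determines the composition of the letters read.*

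*(ii) Let $V,\Gamma\subset\mathbb R^p$ be finite. There is an exchange machine over $\Gamma$ and a linear function of its content that equals the sum of the letters read, provided all partial sums, including the empty one, lie in a single translate of $V$.*

*Proof.* (i) Following [20], induct first on $|Q|$ and then on $|\Gamma|$. If all letters are permutations, they are all the identity and no bits are needed. Otherwise choose a letter $c$ with image $Q'\subsetneq Q$.

Let $M_1$ be a machine for $\Gamma\setminus\{c\}$ on $Q$. Let $M_2$ be a machine on $Q'$ for the restrictions of the maps $\delta_{vc}$, where $v$ ranges over words without $c$. Compositions of these restrictions have no nontrivial cycles, so both machines exist by induction. Arrange the bits in the order $M_1$, a flag initially zero, a register, and $M_2$.

On a letter other than $c$, run $M_1$. On $c$, overwrite all of $M_1$ with its initial content. This reveals $\delta_v$, where $v$ is the word read since the previous $c$ or since the start. Next overwrite the flag with one. If it was zero, write $\delta_{vc}$ into the register. If it was one, skip the register and run $M_2$ on the restriction of $\delta_{vc}$.

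If the flag is zero, $M_1$ determines the whole composition. Otherwise the input has the form $v_0c\,v_1c\cdots v_{j-1}c\,v_j$, with no $c$ in any $v_i$. The register gives the map of $v_0c$, whose image lies in $Q'$. Then $M_2$ gives the map of $v_1c\cdots v_{j-1}c$ on $Q'$, and $M_1$ gives the map of $v_j$.

(ii) Induct on $|V|$ and then on $|\Gamma|$. No bits are needed if $V$ is empty or $\Gamma\subseteq\{0\}$. Otherwise choose a letter $c\ne0$. The set $V'=V\cap(V+c)$ is smaller than $V$.

Use the construction above with sums in place of maps. Take $M_1$ for $(V,\Gamma\setminus\{c\})$, take $M_2$ for $(V',V'-V')$, and use a one-hot register indexed by $V-V$, initially zero. A walk that stays in $V$ lies in $V'$ after each step $c$, so both submachines receive valid inputs. The total is the sum of the values held by $M_1$, the register and $M_2$. Each is linear in the bits. ∎

**Lemma A.3.** *Encode bit $i$ of an exchange machine as $z_i\in\{0,6^{-i}\}$. There is a ReLU 1-network $\Psi$ such that $\Psi(z,e_\gamma)$ encodes the content after processing the letter $\gamma$.*

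*Proof.* Use one auxiliary coordinate for each node and leaf of each tree. The root coordinates are the entries of $e_\gamma$, and the others are appended as zeros.

Process all internal nodes, with parents before children. We maintain the following invariant: when the turn of a node $(i,c)$ comes, its coordinate is at least $2\cdot6^{-i}$ if the pass visits it, and zero otherwise. This holds at the roots.

Measure in units of $6^{-i}$. Let $t$ be the coordinate of the node, $s\in\{0,1\}$ the bit, and $t_0=t_1=0$ the coordinates of its children. Project successively onto the five half-spaces

$$t\le2,\qquad t-s-t_0\le1,\qquad t+s-t_1\le2,\qquad t+s\le1+c,\qquad t-s\le1-c.$$

If $t=0$, all five inequalities hold and nothing moves. If $t\ge2$, the first three projections give

$$(t,s,t_0,t_1)=\begin{cases}(5/3,\ 1/3,\ 1/3,\ 0)&\text{if the bit was }0,\\ (5/3,\ 2/3,\ 0,\ 1/3)&\text{if the bit was }1.\end{cases}$$

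In both cases $t+s\ge2$ and $t-s\ge1$. The last two normals are orthogonal, so the last two projections give $t+s=1+c$ and $t-s=1-c$. Hence $s=c$.

The correct child now holds $6^{-i}/3=2\cdot6^{-(i+1)}$, and the other holds zero. Since indices increase along branches, the invariant is preserved. Finally, discard the auxiliary coordinates. ∎

### A.3 Proof of Theorem 3.1

Take $S$ and $d$ from (2), and let $\kappa_q$ be the constant map onto $q$. Every composition of maps in $S\cup\{\kappa_q:q\in Q\}$ is constant or belongs to $S$, so it has no nontrivial cycle. Let $M$ be the machine given by Lemma A.2(i) for this alphabet. Add a letter $\iota$ that skips all bits, and let $z_0$ encode the content after reading $\kappa_{q_{\rm in}}$.

Lemma A.3 gives a 1-network for $M$. Apply Lemma A.1 with $\rho=1$ and $L$ a large multiple of $d$. Set $\lambda(u)=\delta_u\in S$ if $|u|=L$, and $\lambda(u)=\kappa_{q_{\rm in}u}$ if $0<|u|<L$.

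The state of the resulting URNN determines the last $L+2$ letters and the automaton state just before them. It therefore determines $f(w)$. ∎

### A.4 Proof of Theorem 3.4

A contractive ReLU RNN has bounded states, and a common suffix of length $K$ shrinks their distances by a factor $\|W\|^K$. Since $g$ is Lipschitz and $f$ has finitely many values, $f$ is definite. Conversely, a shift register with weights $1/2$ is contractive and stores any fixed window.

For the second statement, let $\Gamma$ consist of all maps on $Q$, let $Z=\{e_q:q\in Q\}$, and let $z_0=e_{q_{\rm in}}$. Choose a ReLU network with $\Psi(e_q,e_\gamma)=e_{\gamma(q)}$. Every affine map is a composition of affine maps of norm at most $1+\epsilon$, so $\Psi$ is a $(1+\epsilon)$-network. Apply Lemma A.1 with $\lambda(u)=\delta_u$. ∎

### A.5 Sufficiency in Theorem 3.5

We build an exchange machine, over the alphabet of Appendix A.3, whose content gives the current output linearly. Its main task is to learn each output increment from the bits it erases.

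Say that a map $\tau$ *succeeds* on $s\in S$ if $o(s(q))-o(q)$ is constant on the image of $\tau$, and *fails* otherwise. If $\tau$ succeeds and its image contains the current state, it reveals the next increment.

Let $L$ be any multiple of both $d$ and the settling period $m$. Start with the identity map and update it by successive blocks of length $L$. A failure after $i$ blocks means that $d_{(i+1)L}\ne d_{iL}$ in (4) for some pair of starting states. That pair then has an exceptional index in $[iL,(i+1)L)$. Hence the evolving map fails at most $N=B|Q|^2$ times, a bound independent of $L$.

Use $N+1$ slots, each a copy of $M$ that initially represents $\kappa_{q_{\rm in}}$. After them place the adder of Lemma A.2(ii), with $V=o(Q)$ and alphabet $V-V$. The letter $\iota$ does nothing. A letter $\kappa_q$ can occur only as the first non-idle letter. On it, update every slot and send $o(q)-o(q_{\rm in})$ to the adder.

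On a letter $s\in S$, proceed as follows.

1. Overwrite slot 1 with the content representing the identity, thereby learning its old content.
2. While the map just learned fails on $s$, write its content, updated by $s$, into the next slot. This reveals the old content of that slot.
3. At the first success, discard the content just learned. Run all later slots on $s$, and send the revealed increment to the adder.

After every pass, the image of each slot's map contains the current automaton state, so the increments are correct. The original contents represent constant maps and never fail. Any other content reaches slot $j$ only after failing $j-1$ times. Thus slot $N+1$ never fails, and the procedure is a valid left-to-right pass. On contents that cannot arise, define the pass arbitrarily.

The partial sums lie in $V-o(q_{\rm in})$, so the adder holds the current output minus $o(q_{\rm in})$. An extra bit that always equals one supplies the constant. Apply Lemmas A.3 and A.1, with $z_0$ encoding this initial content, $\lambda$ as before and $L$ large. The result is a URNN with a linear readout and delay $L+2$. ∎

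### A.6 Proof of Theorem 4.2

Take $\Gamma$, $Z$, $z_0$ and $\lambda$ as in Appendix A.4. Every map on $Q$ is a composition of transpositions and merges, where a merge sends one state $p$ to a state $q$ and fixes the rest. Let $J\ge1$ bound the number of factors needed, and use the codes $\tau_\gamma=2Je_\gamma$.

Process every $\gamma$ in turn, and its factors in order. For a factor involving $p$ and $q$, put $s=(z_p-z_q)/\sqrt2$, so that $|s|\le1$. Let $t$ be the code coordinate of $\gamma$. It is either zero or a known value $K\ge2$, initially $2J$. In the $(t,s)$-plane, fold successively onto

$$t+s\le K-1,\qquad t\le K-1,\qquad t-s\le K-1,$$

omitting the middle fold for a transposition.

Points with $t=0$ do not move. For a merge, points with $t=K$ follow

$$(K,s)\mapsto(K-1-s,-1)\mapsto(K-1-|s|,-1)\mapsto(K-2,-|s|).$$

For a transposition, they end at $(K-2,-s)$. These are the required operations on $Z$. Each factor lowers the code by two, so the initial value $2J$ suffices. Discarding the codes gives a 1-network, and Lemma A.1 applies with $\rho=1$. ∎

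## B Converse Proofs

### B.1 Proof of Theorem 3.2

We first show that suitably spaced inputs have almost additive effects on the state.

**Lemma B.1.** *Fix a non-expansive ReLU RNN, a starting state, and words $u,v$ of equal length $\ell$. For every $N$ and $\epsilon>0$, there is a finite sequence of blocks $u,v$ with $N$ marked positions and the following property. For $\omega\in\{0,1\}^N$, let $H(\omega)$ be the final state when marked block $i$ is $u$ if $\omega_i=0$ and $v$ if $\omega_i=1$. Then there are vectors $p_1,\dots,p_N$ such that*

$$\Big\|H(\omega)-H(0)-\sum_i\omega_ip_i\Big\|\le\epsilon\quad\text{for all }\omega.$$

*Proof.* Put $A=W^\ell$. For an infinite block sequence $\xi$ and $t\ge j$, let $\Delta_t(\xi,j)$ be the change in the state after $t$ blocks when block $j$ is switched from $u$ to $v$. For $t>j$, put $E_t(\xi,j)=\Delta_t-A\Delta_{t-1}$.

Non-expansiveness gives $\|\Delta_j\|\le2\ell\|F\|$. Each $E_t$ is a sum of $\ell$ consecutive terms $e_k$ from (3), multiplied by powers of $W$. By Cauchy–Schwarz,

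$$\sum_{t>j}\|E_t(\xi,j)\|^2\le K^2,\qquad K=2\ell^{3/2}\|F\|.$$

Let $a(j,t)$ be the mean of $\|E_t(\xi,j)\|$ for uniformly random $\xi$. Then $\sum_{t>j}a(j,t)^2\le K^2$.

Choose the marked positions at random. Set $j_1=1$, let the gaps $j_{i+1}-j_i$ be independent and uniform on $\{1,\dots,M_i\}$, and end the sequence at $T=j_N$. With $R_i=\sum_{i<l<N}M_l$, we have $T\le j_{i+1}+R_i$. Conditioning on $j_i$ and applying Cauchy–Schwarz at each of the $R_i+1$ offsets gives

$$\mathbb E\sum_{t=j_{i+1}}^Ta(j_i,t)\le\frac{(R_i+1)K}{\sqrt{M_i}}.$$

Given $\eta>0$, choose $M_{N-1},\dots,M_1$, in this order, so that these bounds sum to at most $\eta$. We can then fix the positions and the unmarked blocks so that

$$\sum_{i<N}\sum_{t=j_{i+1}}^T\|E_t(\xi,j_i)\|$$

has mean at most $\eta$ over $\omega$. It is therefore at most $2^N\eta$ for every $\omega$.

Consequently, for $i<N$, the vector $\Delta_T(\xi,j_i)$ is within $2^N\eta$ of

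$$A^{T-j_{i+1}+1}\Delta_{j_{i+1}-1}(\xi,j_i),$$

which does not depend on $\omega_{i+1},\dots,\omega_N$. Changing those bits therefore changes the effect of bit $i$ by at most $2^{N+1}\eta$.

Let $p_i$ be the effect of bit $i$ when all other bits are zero. Build $\omega$ by switching on its ones from right to left. When bit $i$ is switched on, all earlier bits are zero, so the increment is within $2^{N+1}\eta$ of $p_i$. Take $\eta=\epsilon/(N2^{N+1})$. ∎

Now suppose the RNN is equivalent to an automaton with a modular counter $(q_i,u,v)$. Start it after a word that reaches $q_0$. By minimality, some word $z$ distinguishes two counter states. Thus some coordinate $\psi$ of $g\circ\Phi_z$, evaluated after a block sequence, is a nonconstant function of the number of blocks $v$ modulo $r$. Choose a threshold $\theta$ that separates two of its values and equals none of them.

The function $\psi$ is Lipschitz and has finitely many polyhedral affine pieces. So there are affine functions $a_1,\dots,a_J$ whose signs determine whether $\psi>\theta$.

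Apply Lemma B.1 with $N=2^Jr(2J+1)$. Take $\epsilon$ so small that $\psi$ lies on the same side of $\theta$ at $H(\omega)$ and at $H(0)+\sum_i\omega_ip_i$.

Classify each $p_i$ according to which of the $a_j$ decrease in its direction. Some class has at least $r(2J+1)$ members. Add these vectors to $H(0)$ one at a time. Each $a_j$ is monotone along this sequence, so its sign changes at most twice. Hence $\psi$ crosses $\theta$ at most $2J$ times.

However, each step adds one block $v$, so $\psi$ crosses $\theta$ at least once every $r$ steps. This gives at least $2J+1$ crossings, a contradiction. ∎

### B.2 Necessity in Theorem 3.5

Suppose the URNN has readout $C$ and delay $D$. For a fixed word $z$ of length $D$, the map $C\Phi_z$ is a feedforward readout without delay. By Theorem 3.2, there is no modular counter.

Fix one word reaching each automaton state. For a pair $q,q'$, start the URNN after the corresponding words and apply a common input. Then $d_k=C\Delta_{k+D}$, and $\|\Delta_0\|$ is bounded independently of the pair.

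Let $\sum_{i=0}^n\alpha_iX^i$ be the characteristic polynomial of $W$, with $\alpha_n=1$. By Cayley–Hamilton,

$$r_k:=\sum_{i=0}^n\alpha_id_{k+i}=C\sum_{i=0}^n\alpha_i\big(\Delta_{k+D+i}-W^i\Delta_{k+D}\big).$$

The right side is a fixed linear function of $e_{k+D+1},\dots,e_{k+D+n}$. By (3), $\sum_k\|r_k\|^2$ is bounded uniformly over pairs and inputs. The $r_k$ lie in a fixed finite set, so at most some constant $B_0$ of them are nonzero.

Let $N$ bound the number of possible windows $(d_k,\dots,d_{k+n-1})$. Whenever $r_k=0$, the next window is a fixed linear function of the current one.

Suppose $k\ge N$ and $r_j=0$ for $k-N\le j<k+N!$. Two of the windows at times $k-N,\dots,k$ coincide. From then until time $k+N!$, the windows repeat with a period at most $N$. Hence $d_{k+N!}=d_k$. The automaton therefore settles with $m=N!$ and $B=N+B_0(N+N!)$. ∎

### B.3 Proof of Theorem 4.1

After one step, all states lie in $[-1,1]^n$. Each transition strictly decreases the distance between distinct states. By compactness, for every $\eta>0$, all distances of at least $\eta$ in this cube shrink by a uniform factor smaller than one. A sufficiently long common suffix thus brings any two states within $\eta$. Since $g$ is Lipschitz and $f$ has finitely many values, $f$ is definite.

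Conversely, number the letters and use one hidden unit with $\Phi_a(h)=\phi(h+3a)$ and $h^{(0)}=1$. These maps are injective and send $I=[-1,1]$ to disjoint compact intervals that omit $1$. So the intervals $\Phi_z(I)$ with $|z|=K$ are disjoint, and words shorter than $K$ lead to distinct points outside them. A piecewise linear readout can assign any value to each of these intervals and points. ∎

### B.4 Proof of Theorem 5.1

Let $X$ be the compact closure of the reachable states. The pair $(h^{(k)},c_k)$ is a Markov chain on $X\times G$ with continuous transition maps. Hence every weak limit point $\mu$ of its time-averaged laws is stationary. It suffices to show that, under every stationary $\mu$, the group element is uniform and independent of the state.

Extend $\mu$ to a stationary process $(x^{(k)},h^{(k)},c_k)_{k\in\mathbb Z}$. Let $\mathcal F_k$ be the completed $\sigma$-field generated by all variables up to time $k$. Later inputs are independent of $\mathcal F_k$. Define the shift-invariant $\sigma$-fields

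$$\mathcal T=\bigcap_k\mathcal F_k,\qquad\mathcal H=\mathcal T\vee\sigma(x^{(k)}:k\in\mathbb Z).$$

*Step 1: the hidden states are $\mathcal H$-measurable.* Induct on the layer $j$. Write $z_k=h_j^{(k)}$ and $\zeta_k=z_k-\mathbb E[z_k\mid\mathcal H]$. Given $\mathcal H$, the input and the lower layers are known, so $z_1=R(z_0)$ for a known map $R$ that satisfies (5).

Draw $z,z'$ independently from the conditional law of $z_0$ given $\mathcal H$. By stationarity,

$$\mathbb E\|R(z)-R(z')\|^2=2\,\mathbb E\|\zeta_1\|^2=2\,\mathbb E\|\zeta_0\|^2=\mathbb E\|z-z'\|^2.$$

Equality therefore holds in (5) almost surely, and $R(z)-R(z')=W_j(z-z')$. Averaging over $z'$ gives $\zeta_1=W_j\zeta_0$. By stationarity, $\zeta_0=W_j^k\zeta_{-k}$ for all $k\ge0$.

Since inputs after time $k$ are independent of $\mathcal F_k$,

$$\mathbb E[z_k\mid\mathcal H]=\mathbb E\big[z_k\mid\mathcal T\vee\sigma(x^{(i)}:i\le k)\big].$$

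So $\zeta_k$ is $\mathcal F_k$-measurable. It follows that $\zeta_0$ is $\mathcal F_{-k}$-measurable for every $k\ge0$, and hence $\mathcal T$-measurable. Thus $\zeta_0=\mathbb E[\zeta_0\mid\mathcal H]=0$, which completes the induction.

*Step 2: $c_0$ is uniform and independent of $\mathcal H$.* This is the phenomenon behind Tsirelson's equation [21]. Fix $k\ge0$. For $N>k$, the element $c_{-k}$ equals $c_{-N}$ times a product of $N-k$ fresh inputs. Its conditional law given $\mathcal F_{-N}$ therefore tends uniformly to the uniform law as $N\to\infty$. Hence $c_{-k}$ is uniform given $\mathcal T$.

It remains uniform given $\mathcal T\vee\sigma(x^{(i)}:i>-k)$, because these inputs are independent of $\mathcal F_{-k}$. Given this $\sigma$-field, $c_0$ is a known translate of $c_{-k}$, so it is uniform too. These $\sigma$-fields increase to $\mathcal H$, which proves Step 2. Together, the two steps give the stated limit.

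*Modular counters.* Suppose the stack is equivalent to an automaton with a counter $(q_i,u,v)$, where $|u|=|v|=\ell$. The maps $\Phi_u,\Phi_v$ form a dissipative stack with matrices $W_j^\ell$, because equality of norms across a block forces equality at every step. Start after a word reaching $q_0$, and choose the blocks uniformly and independently, with values $0,1\in\mathbb Z_r$. The law of their sum tends to the uniform law.

By minimality, the outputs after finitely many fixed suffixes distinguish all the $q_i$. These outputs are continuous functions of the hidden state. Interpolating them gives a continuous $P$ with $P_{c_k}(h^{(k)})=1$ after every block. This contradicts the limit $1/r$. ∎
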